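# Sharp Limits of Local Supervision in Personalized Federated Mean Estimation under Label Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSimSup personalizes federated learning by adding a private supervisor to a model that is averaged across clients according to their label histograms. We determine how much this design can gain over local training for mean estimation (isotropic quadratic loss) under label skew, with $n$ clients and $k\ge3$ classes. We allow any number of rounds, any convex aggregation weights and any step sizes up to the inverse smoothness constant, all chosen from the histograms. For every family of histograms, we characterize the best worst-case risk of every client up to absolute constants. The effect of the supervisor is to cap the heterogeneity at the level of the sampling noise. When heterogeneity may exceed that level and local samples are sufficiently large, the optimal speedup over the worst histograms is $\Theta(n^{4/(k+2)})$, with constants independent of $n$ and $k$. Without supervisors it can fall to $\Theta(1)$, whereas signed weights give $n/k$. For Gaussian data of sufficiently high dimension, the lower bound on the risk also holds for full-batch runs tuned by an oracle that sees the data and the true optima.

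## 1. Introduction

Federated learning lets clients benefit from one another's data without pooling them. When their distributions differ, a single model may serve them poorly, so personalized federated learning (pFL) trains one model per client. The natural measure of success is the *speedup*: the factor by which collaboration reduces the error of local training.

Liu *et al*. [1] proposed FedSimSup, in which a prediction is the sum of two branches. The *supervisor* stays on the client. The *inter-learning model* is averaged with those of other clients, using nonnegative weights computed from label histograms. Their analysis bounds each client's gradient norm. On a quadratic training loss, however, a zero gradient identifies the purely local estimator, so this guarantee does not measure the speedup.

Two questions remain. How large a speedup could better similarities, step sizes or schedules deliver? How much of it would be due to the supervisor? Results on convex averaging do not answer them, because training a supervisor produces negative weights on other clients' data.

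We answer both questions for mean estimation under label skew, with convex aggregation and step sizes at most the inverse smoothness constant. Let $\rho$ bound the ratio of the squared diameter of the clients' optima to the variance of a local estimate. Our contributions are as follows.

- **The value of the supervisor.** Consider schedules chosen from the histograms. For every client in every population, the optimal worst-case risk with supervisors at heterogeneity $\rho$ equals, up to absolute constants, the optimal risk without them at heterogeneity $\min\{\rho,1\}$. One schedule attains this for all clients simultaneously (Theorem 1).
- **The sharp speedup.** For $k\ge3$ and sufficiently large local samples, we find the worst case over populations for all $n,k,\rho$ (Theorem 2). For $\rho\ge1$ the speedup is $\Theta(n^{4/(k+2)})$. With ten classes this is $n^{1/3}$.
- **Limits that survive tuning.** On the hard histograms, the lower bound holds for each task with equal class variances and sufficiently nondegenerate class means. For high-dimensional Gaussian tasks it covers data-dependent full-batch runs (Theorem 3). We also give explicit bounds for the two kinds of data partition used in [1] (Sec. 5).

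## 2. Related Work

**Additive personalization.** Sums of a shared and a private predictor appear in *federated residual learning* [2], and *partial personalization* [3] analyzes alternating updates of shared and private parameters. FedSimSup [1] combines this structure with a separate aggregated model for each client. We know of no earlier statistical lower bound for this combination.

**Collaboration weights.** When only a heterogeneity radius is known, the better of FedAvg and local training is minimax optimal [4]. When *pairwise distances* are known, Even *et al*. [5] prove matching bounds in terms of the number of close neighbors. The closest results concern *multi-task averaging*. Marienwald *et al*. [6] bound the average relative risk by $\tau+\mathcal N/n$, where $\mathcal N$ is the covering number of the means at a radius of order $\sqrt\tau$ noise units. Blanchard *et al*. [7] and Fermanian *et al*. [8] develop adaptive guarantees that are also stated through neighborhoods. These methods need no histograms.

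In our setting, the covering bound gives the rate $\rho(n\rho)^{-2/(k+1)}$ for $n\rho\ge1$. We show that convex weights computed from the histograms attain the faster rate $\rho(n\rho)^{-4/(k+2)}$, and that this is optimal whenever it is below one. With supervisors, the risk stops growing at $\rho=1$. Methods that *mix gradients*, such as [9], lie outside the class studied here.

**Extrapolation and convex geometry.** The tension between nonnegative weights and bias outside a convex hull is familiar from *synthetic control* [10]. Our upper bound uses the polytope approximation theorem of Naszódi, Nazarov and Ryabogin [11], which refines bounds of Dudley and of Bronshtein and Ivanov. The idea of repeatedly *peeling coresets* is due to Agarwal, Har-Peled and Yu [12]. Sphere packings are the standard hard examples in that theory.

## 3. Method

### 3.1. Problem Formulation

Client $i\in[n]$ holds $m$ samples with label histogram $p_i$, so exactly $mp_{iy}$ samples have label $y\in[k]$. Each sample gives a vector $z\in\mathbb R^D$. The supervisor $s_i$ and the inter-learning model $\theta_i$ incur the loss

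$$\tfrac12\|\theta_i+s_i-z\|^2. \tag{1}$$

This loss is 1-smooth in each block and is an instance of the objective in [1]. For example, take a feature $x\in\{\pm1\}$, branches $x\theta_i,\,xs_i\in\mathbb R^k$, and the square loss against the one-hot label $e_y$. This gives (1) with $z=xe_y$.

A *task* specifies the law $Q_y$ of $z$ in each class. Let $V$ be the matrix whose columns are the class means $\nu_y$. The population optimum of client $i$ is $\mu_i=Vp_i$, and its sample mean is $\bar z_i$. Let $\sigma^2$ bound the class variances and put $v=\sigma^2/m$. The *relative risk* is

$$r_i=v^{-1}\,\mathbb E\|\theta_i+s_i-\mu_i\|^2 .$$

Thus $vr_i$ is the expected squared norm of either block of the population gradient.

A task has *heterogeneity at most $\rho$* if $\|\mu_i-\mu_j\|^2\le\rho v$ for all $i,j$. Let $R_i(\rho)$ be the supremum of $r_i$ over these tasks. Local training has $R_i(\rho)=1$, and the *speedup* is $n/\sum_iR_i(\rho)$.

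For $a\in\mathbb R^n$, write $p(a)=\sum_ja_jp_j$ and $z(a)=\sum_ja_j\bar z_j$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and let $\Delta_0=\operatorname{conv}(\Delta\cup\{0\})$.

### 3.2. What a Supervisor Can Reach

A *run* starts from $\theta_i=s_i=0$ and applies finitely many of the following operations, in any order:

$$
\begin{aligned}
\text{(S)}\quad&s_i\leftarrow s_i-\eta(\theta_i+s_i-\bar z_i),&&\eta\in[0,1],\\
\text{(L)}\quad&\theta_i\leftarrow\theta_i-\eta(\theta_i+s_i-\bar z_i),&&\eta\in[0,1],\\
\text{(A)}\quad&\theta_i\leftarrow\textstyle\sum_jW_{ij}\theta_j\ \text{ for all }i,&&W\text{ row-stochastic}.
\end{aligned}
$$

The parameters may change at every operation. A run *without supervisors* omits (S).

A *schedule* chooses the operations from the histograms, $\rho$, and randomness independent of the samples. It may replace $\bar z_i$ in any step by the mean of a uniformly sampled minibatch. FedSimSup, started at zero with the step sizes of its convergence theorem, is such a schedule for every choice of its hyperparameters.

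**Lemma 1 (Reachable Predictions).** *After any full-batch run, $\theta_i+s_i=z(a)$, where $a$ is determined by the operations and belongs to*

$$\mathcal A_i=\{e_i+w-w' : w,w'\in\Delta_0\}.$$

*Without supervisors, $a\in\Delta_0$.*

The supervisor therefore permits negative weights, but their total mass is at most the client's own weight $a_i$. To extrapolate, a client must retain some of its own noise.

### 3.3. Use of Label Information

Let $K=\operatorname{conv}\{p_1,\dots,p_n\}$, and let $\|\cdot\|_K$ be the norm on $\operatorname{span}(K-K)$ with unit ball $K-K$. Define

$$\Phi_i(\rho)=\min_{w\in\Delta}\Big\{\|w\|^2+\rho\,\|p_i-p(w)\|_K^2\Big\}. \tag{2}$$

This convex program balances the variance of an average against its label mismatch. Since $\|w\|^2\ge1/n$, and since $e_i$ and the uniform vector are feasible,

$$1/n\le\Phi_i(\rho)\le\min\{1,\,1/n+\rho\}. \tag{3}$$

The next lemma lets a supervisor remove the remaining mismatch.

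**Lemma 2 (Bias Correction).** *Let $\pi^1,\dots,\pi^n\in\Delta$ satisfy $\beta_j:=\|p_j-p(\pi^j)\|_K\le1/4$ for all $j$. For each $i$ there are $\delta\in[0,2\beta_i]$ and $\pi,b\in\operatorname{conv}\{\pi^1,\dots,\pi^n\}$ such that $a=\pi+\delta(e_i-b)$ satisfies $p(a)=p_i$, and*

$$\|p_i-p(\pi)\|_K\le2\beta_i,\qquad\|\pi\|\le\|\pi^i\|+2\beta_i,\qquad\|a\|\le\|\pi^i\|+6\beta_i .$$

### 3.4. A Matching Algorithm

Algorithm 1 first averages and then gives each supervisor at most one step. Two *spare* clients lend their inter-learning models as temporary storage. Sec. 7.2 implements it under the *participation rule* of [1]: in each round only participants train, and only absent clients aggregate, using their own model and the participants' models.

**Algorithm 1** Averaging followed by supervised correction

1. Let $w^i$ attain $\Phi_i(1)$ and put $\phi_i=\Phi_i(1)^{1/2}$. Number the clients so that $\phi_1\le\dots\le\phi_n$. Call $i$ *local* if $\phi_i>1/20$, and in that case reset $w^i=e_i$. If all clients are local, set every $\theta_i=\bar z_i$ and stop.
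2. For $j\le n-2$, put $\pi^j=w^j$ and form $\theta_j=z(\pi^j)$. For the spares $j=n-1,n$, put $\pi^j=e_j$.
3. For each nonlocal $i\le n-2$ in turn, run Correct($i$) and replace $\pi^i$ by the resulting $\pi$.
4. Each local spare $i$ sets $\theta_i=\bar z_i$. For each nonlocal spare $i$, reset $\pi^i=\sum_{j\le n-2}\hat w^i_j\pi^j$, where $\hat w^i$ is the normalized restriction of $w^i$ to $[n-2]$.
5. Run Correct($i$) for each nonlocal spare $i$.

Correct($i$): Take $\delta,\pi,b$ from Lemma 2. Form $\theta_i=z(b)$, apply (S) with $\eta=\delta$, and then form $\theta_i=z(\pi)$.

## 4. Risk Analysis

### 4.1. Assumptions

The first two assumptions hold throughout. The third is used only where stated.

**Assumption 1 (Label Skew).** *The samples are independent, and a sample with label $y$ has law $Q_y$ on every client.*

**Assumption 2 (Bounded Variance).** *$\mathbb E_{Q_y}\|z-\nu_y\|^2\le\sigma^2$ for every $y$.*

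**Assumption 3 (Nondegenerate Task).** *Equality holds in Assumption 2, and there is $\lambda>0$ with $\|Vx\|\ge\lambda\|x\|$ for all $x\in\mathbb R^k$.*

### 4.2. Main Theorems

The proofs are in Sec. 7. The letter $C$ denotes absolute constants.

**Theorem 1 (Value of the Supervisor).** *Fix any histograms and $\rho>0$, and put $\bar\rho=\min\{\rho,1\}$.*

*(a) Every schedule without supervisors has $R_i(\rho)\ge\Phi_i(\rho)$ for all $i$. One such schedule has $R_i(\rho)\le4\Phi_i(\rho)$ for all $i$.*

*(b) Every schedule has $R_i(\rho)\ge\Phi_i(\bar\rho)/3$ for all $i$. One schedule has $R_i(\rho)\le33^2\,\Phi_i(\bar\rho)$ for all $i$.*

*The attaining schedules obey the participation rule and use $O(n)$ rounds with chosen participants. For $\rho>1$, the schedule in (b) is Algorithm 1, which is unbiased on every task.*

It remains to find how large $\Phi_i$ can be. Put

$$\psi=\rho\,(n\rho)^{-4/(k+2)},\qquad\Psi(\rho)=\min\{1,\max\{1/n,\psi\}\}.$$

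**Theorem 2 (Sharp Rate).** *Let $k\ge3$ and $\rho>0$. Every family of histograms satisfies*

$$\frac1n\sum_i\Phi_i(\rho)\le C\,\Psi(\rho).$$

*If $m\ge8k^{3/2}(n\rho)^{2/(k+2)}$, some family has $\Phi_i(\rho)\ge\Psi(\rho)/146$ for every $i$.*

Table 1 combines the two theorems. Without supervisors, the worst-case speedup is bounded once $\rho\ge n^{4/(k-2)}$. With them, a speedup of order $n^{4/(k+2)}$ persists at every level of heterogeneity.

| Aggregation | $1/n\le\rho\le1$ | $\rho\ge1$ |
|---|---|---|
| Convex, without supervisors | $\Theta(1/\psi)$ | $\Theta(\max\{1,1/\psi\})$ |
| Convex, with supervisors | $\Theta(1/\psi)$ | $\Theta(n^{4/(k+2)})$ |
| Signed (classical) | at least $n/k$ | at least $n/k$ |

Table 1. Optimal speedup over the worst histograms, for $k\ge3$ and sufficiently large $m$.

The last row is ordinary least squares. Let $P$ have rows $p_i$, and let $\Pi$ be the orthogonal projection onto its column space. Since $\Pi P=P$, the estimates $\sum_j\Pi_{ij}\bar z_j$ are unbiased. Their total relative risk is at most $\|\Pi\|_F^2\le k$. The gap to linear speedup is therefore caused by the update rules.

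The next result removes the supremum over tasks.

**Theorem 3 (Fixed Tasks and Oracle Tuning).** *Let $k\ge3$ and $m\ge8k^{3/2}n^{2/(k+2)}$. There are histograms such that the following holds for every client $i$ and every task satisfying Assumption 3 with $m\ge k^2\sigma^2/\lambda^2$.*

*(a) Every schedule, even one designed for this task, has $r_i\ge n^{-4/(k+2)}/161$.*

*(b) Suppose also that $Q_y=N(\nu_y,\sigma^2I/D)$ and $D\ge2k+Cn^{4/(k+2)}\ln(2n)$. Then every full-batch run has $r_i\ge n^{-4/(k+2)}/C$, even if its operations depend on the task and on all samples.*

Part (a) covers the classification example of Sec. 3.1 with $|\mathbb E[x\mid y]|=1/2$, where the second condition on $m$ reads $m\ge3k^2$. In that example Lemma 1 gives $\|\theta_i+s_i-z\|\le4$ along every full-batch run. Replacing (1) by the Huber loss with threshold 4 therefore changes neither these runs nor their population gradients. So the full-batch lower bound holds under all five assumptions of [1], including globally bounded gradients.

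## 5. Benchmark Partitions

The experiments in [1] use pathological and Dirichlet partitions. The method behind Theorem 3 applies to independent versions of both.

**Proposition 1 (Random Partitions).** *Let $n\ge2$, and fix a task satisfying Assumption 3. For every schedule and every client,*

$$\mathbb E\,r_i\ge\frac{\max\{\Gamma,0\}^2}{1+kv/\lambda^2},$$

*where the expectation is over the histograms and $\Gamma$ is as follows.*

*(a) If each client independently draws a uniform set of $B$ classes and holds $m/B$ samples of each, then*

$$\Gamma=1-\frac Bk-\sqrt{\frac{\ln n}{2B}}.$$

*(b) If $k$ is even and the histograms are independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors, rounded by at most $1/m$ per coordinate, then*

$$\Gamma=\frac1{4\alpha+2}-\sqrt{\frac{\ln n}{2(\alpha k+1)}}-\frac km .$$

Thus, for large $m$ and fixed $B/k<1$ or fixed $\alpha$, the gain remains bounded until $n$ is exponential in $k$. For instance, take $k=100$, $B=20$ and $n=10^4$. As $m\to\infty$, no schedule reduces the expected risk by a factor of 10, while least squares reduces it by at least 100.

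## 6. Conclusion

For mean estimation under label skew, a local supervisor caps the effective heterogeneity at the noise level. For $\rho\ge1$ and large local samples, the resulting optimal worst-case speedup has order $n^{4/(k+2)}$. Exceeding it requires leaving our class of schedules, for example by using signed aggregation weights.

The upper bounds use round-dependent weights and client-specific steps. We do not claim them for the cosine weights of [1], or for losses other than (1). Momentum and steps above the inverse smoothness constant are not covered by the lower bounds.

## References

[1] Q. Liu, J. Li, Y. Liu, Y. Jin, L. Lyu, X. Wu, and H. Yu. Personalized federated learning under local supervision. In *ICCV*, 2025.

[2] A. Agarwal, J. Langford, and C.-Y. Wei. Federated residual learning. *arXiv:2003.12880*, 2020.

[3] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. In *ICML*, 2022.

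[4] S. Chen, Q. Zheng, Q. Long, and W. J. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? *arXiv:2103.01901*, 2021.

[5] M. Even, L. Massoulié, and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. *arXiv:2201.13097*, 2022.

[6] H. Marienwald, J.-B. Fermanian, and G. Blanchard. High-dimensional multi-task averaging and application to kernel mean embedding. In *AISTATS*, 2021.

[7] G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. *arXiv:2403.15038*, 2024.

[8] J.-B. Fermanian, B. Le Bars, and A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. *arXiv:2603.02233*, 2026.

[9] S. Labbi, P. Mangold, and E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. *arXiv:2610.11555*, 2026.

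[10] E. Ben-Michael, A. Feller, and J. Rothstein. The augmented synthetic control method. *Journal of the American Statistical Association*, 116, 2021.

[11] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020.

[12] P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39, 2008.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[14] O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22, 2017.

## 7. Appendix: Proofs

### 7.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $u_i=\bar z_i-s_i$. The two training operations become

$$u_i\leftarrow(1-\eta)u_i+\eta\theta_i,\qquad\theta_i\leftarrow(1-\eta)\theta_i+\eta u_i .$$

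Initially $u_i=z(e_i)$ and $\theta_i=z(0)$. Every operation takes convex combinations, so at all times $\theta_i=z(w)$ and $u_i=z(w')$ with $w,w'\in\Delta_0$. Finally, $\theta_i+s_i=\bar z_i+\theta_i-u_i$. Without (S), $w'=e_i$. ∎

**Reduction to fixed weights.** Given the operations, the output of a schedule is linear in its minibatch means. Its conditional expectation given the samples is therefore $z(\mathbb Ea)$. The sets $\mathcal A_i$ and $\Delta_0$ are compact and convex. By Jensen's inequality, it suffices to prove lower bounds for deterministic $a$ in these sets. For such $a$, independence gives

$$r_i\le\|a\|^2+v^{-1}\|V(p_i-p(a))\|^2, \tag{4}$$

with equality when all class variances equal $\sigma^2$.

*Proof of Lemma 2.* Let $K'=\operatorname{conv}\{p(\pi^j)\}_j$. We have $K\subseteq K'+\frac14(K-K)$, hence

$$K-K\subseteq(K'-K')+\tfrac12(K-K).$$

Comparing support functions gives $K-K\subseteq2(K'-K')$. So there are $f,b\in\operatorname{conv}\{\pi^j\}_j$ with

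$$p_i-p(\pi^i)=2\beta_i\,(p(f)-p(b)).$$

Set $\delta=2\beta_i/(1+2\beta_i)$ and $\pi=(1-\delta)\pi^i+\delta f$. Then $\delta(p(f)-p(b))=(1-\delta)(p_i-p(\pi^i))$, which gives $p(a)=p_i$. Consequently $p_i-p(\pi)=\delta(p_i-p(b))$ has $K$-norm at most $\delta$. The other two bounds follow because vectors in $\Delta$ have Euclidean norm at most one. ∎

### 7.2. Proof of Theorem 1

**Worst-case risk of fixed weights.** Consider scalar tasks with class means $t\in\mathbb R^k$ and class variances $\sigma^2$. Such a task has heterogeneity at most $\rho$ exactly when $|\langle t,x\rangle|\le\sqrt{\rho v}$ on $K-K$. Adding a constant to all entries of $t$ preserves this condition. Thus $R_i(\rho)=\infty$ unless $\sum_ja_j=1$. When the sum is one,

$$R_i(\rho)=\|a\|^2+\rho\,\|p_i-p(a)\|_K^2. \tag{5}$$

Here "$\ge$" follows from the scalar tasks and norm duality. For "$\le$", use (4) and the fact that every admissible $V$ maps $K-K$ into the ball of radius $\sqrt{\rho v}$.

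**Lower bounds.** Without supervisors, finite risk forces $a\in\Delta$. Then (5) gives the lower bound in (a).

For (b), let $a=e_i+w-w'$ have sum one, and let $\kappa$ be the total absolute value of its negative entries. Then

$$\|a\|\ge a_i\ge1-w'_i\ge\sum_{j\ne i}w'_j\ge\kappa .$$

Write $a=(1+\kappa)w^+-\kappa w^-$, where $w^\pm\in\Delta$ and $w^+$ is the normalized positive part. We have $\|w^+\|\le\|a\|$ and $\|p(a)-p(w^+)\|_K\le\kappa$. Substituting $w^+$ in (2) gives

$$\Phi_i(\bar\rho)\le\|a\|^2+2\bar\rho\,\|p_i-p(a)\|_K^2+2\bar\rho\,\kappa^2\le3R_i(\rho).$$

**Forming averages.** Call $\theta_j$ the *slot* of client $j$. Under the participation rule, one round can perform either of the following moves.

- One client takes a training step. In particular, while $s_j=0$, a step (L) with $\eta=1$ *refreshes* slot $j$ to $\bar z_j$.
- The participants take steps of size zero, and absent slots move to convex combinations of themselves and the participants' slots. This includes copying.

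Given $w^1,\dots,w^{n-1}\in\Delta$, we obtain $\theta_i=z(w^i)$ for all $i<n$ in $O(n)$ rounds. For $j=1,\dots,n$, do the following.

1. If $j<n$, copy slot $j$ to slot $n$, which temporarily stands in for it.
2. Refresh slot $j$.
3. For every $i<n$, move slot $i$ (its stand-in if $i=j$) toward slot $j$ with weight $w^i_j/\sum_{l\le j}w^i_l$, where $0/0=0$.
4. If $j<n$, copy the stand-in back.

By induction, slot $i$ then holds $\sum_{l\le j}w^i_l\bar z_l/\sum_{l\le j}w^i_l$ whenever the denominator is positive.

**Upper bound in (a).** Let $w^i$ attain $\Phi_i(\rho)$, and number the clients so that $\Phi_n(\rho)$ is largest. The preceding procedure gives every $i<n$ the risk $\Phi_i(\rho)$. By one aggregation and one step (L) with $\eta=w^n_n$, client $n$ then obtains $z(a)$ for $a=w^n_ne_n+\sum_{j<n}w^n_jw^j$. This vector satisfies

$$\big(a,\ p_n-p(a)\big)=\big(w^n_ne_n,\ p_n-p(w^n)\big)+\sum_{j<n}w^n_j\big(w^j,\ p_j-p(w^j)\big).$$

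The triangle inequality for the norm $(a,x)\mapsto(\|a\|^2+\rho\|x\|_K^2)^{1/2}$ gives $R_n(\rho)\le4\Phi_n(\rho)$.

**Upper bound in (b).** For $\rho\le1$, use (a). For $\rho>1$, use Algorithm 1. A local client outputs $\bar z_i$ and has risk at most $1\le400\phi_i^2$. If some client is nonlocal, then $n\ge400$ by (3), so the spares exist. Line 2 is implemented by the procedure above.

Correct($i$) sets $s_i=\delta(\bar z_i-z(b))$, so its output is $z(a)$ with $a$ as in Lemma 2. This output is unbiased, and (4) gives $r_i\le\|a\|^2$ on every task. It remains to implement each correction and bound $\|a\|$.

*Line 3.* First copy slot $i$ to a spare slot. All $z(\pi^j)$ with $j\le n-2$ are now stored outside slot $i$. Each of $\bar z_{n-1},\bar z_n$ can be produced by refreshing that spare while the copy is kept in the other. Any convex combination of the $z(\pi^j)$ can therefore be accumulated in slot $i$ in $O(1)$ rounds. We do this first for $b$ and then for $\pi$.

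Before the correction, $\|\pi^i\|\le\phi_i$ and $\beta_i\le\phi_i$. Lemma 2 gives $\|a\|\le7\phi_i$. After the replacement of $\pi^i$,

$$\|\pi^i\|\le3\phi_i,\qquad\beta_i\le2\phi_i\le1/4. \tag{6}$$

Local clients and spares have $\beta_j=0$ during this line. So the hypothesis of Lemma 2 is maintained.

*Lines 4 and 5.* Let $i$ be a nonlocal spare. Every $j\le n-2$ has $\phi_j\le\phi_i$, so it is nonlocal and satisfies (6). The vector $w^i$ has mass at most $2\phi_i<1$ on the spares. Hence $\hat w^i$ is defined, and $\|p_i-p(\hat w^i)\|_K\le3\phi_i$. By (6), the new $\pi^i$ has

$$\|\pi^i\|\le3\phi_i,\qquad\beta_i\le5\phi_i\le1/4 .$$

Every $z(\pi^j)$ is now a convex combination of slots that will not change again. The remaining corrections can thus be carried out directly, and Lemma 2 gives $\|a\|\le33\phi_i$. The total number of rounds is $O(n)$. ∎

The same risks are attainable, with more rounds, when the participants are sampled uniformly in sets of any fixed size between $1$ and $n-1$. Split each aggregation into pairwise moves, and idle until the clients involved in the next move are present or absent as required.

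### 7.3. Proof of Theorem 2

If $n\rho\le1$, then $\Psi(\rho)=1/n$ and both claims follow from (3). Assume $n\rho>1$, so that $\Psi(\rho)=\min\{1,\psi\}$. Put $h=(k-2)/2\ge1/2$, and note that $\psi^{1+h/2}=\rho^{h/2}/n$.

We use the following theorem of [11]. *There is an absolute constant $C_1$ such that, for every convex body $Q\subset\mathbb R^d$ with centroid at the origin and every $\varepsilon\in(0,1/2)$, some polytope $Q'$ with at most $e^{C_1d}\varepsilon^{-(d-1)/2}$ vertices satisfies $(1-\varepsilon)Q\subseteq Q'\subseteq Q$.*

**Lemma 3 (Coresets).** *There is an absolute constant $C_0\ge4$ with the following property. For $\varepsilon\in(0,1]$, every nonempty $J\subseteq[n]$ has a subset $Y$ with $|Y|\le(C_0/\varepsilon)^h$ such that each $p_i$, $i\in J$, is within $K$-distance $\varepsilon$ of $\operatorname{conv}\{p_j:j\in Y\}$.*

*Proof.* Let $Q=\operatorname{conv}\{p_j:j\in J\}$ have dimension $d\le k-1\le4h$. If $d\le1$, two points suffice. Otherwise apply the cited theorem in the affine hull of $Q$, with accuracy $\varepsilon/3$. This gives $Q\subseteq Q'+\varepsilon(Q-Q)$, and $Q-Q\subseteq K-K$. By Carathéodory's theorem, each vertex of $Q'$ is a convex combination of at most $d+1$ histograms from $J$. The number of histograms used is at most

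$$(d+1)e^{C_1d}(3/\varepsilon)^h\le\big(3e^{4(C_1+1)}/\varepsilon\big)^h. \qquad∎$$

**Upper bound.** Let $F(\tau)$ be the fraction of clients with $\Phi_i(\rho)>2\tau$. By (3), $F(\tau)=0$ for $\tau\ge\min\{1,\rho\}$. For smaller $\tau>0$, put $q=\lceil1/\tau\rceil\le2/\tau$ and $\varepsilon=\sqrt{\tau/\rho}$.

Apply Lemma 3 to all clients and remove the coreset. Repeat until $q$ coresets have been removed or no client remains. The histogram of each remaining client is within $\varepsilon$ of a convex combination from each of $q$ disjoint sets. Averaging these combinations gives $w\in\Delta$ with $\|w\|^2\le1/q$ and $\|p_i-p(w)\|_K\le\varepsilon$. Hence $\Phi_i(\rho)\le2\tau$ for every remaining client, and

$$F(\tau)\le\frac qn\Big(\frac{C_0}\varepsilon\Big)^h\le2C_0^h\Big(\frac\psi\tau\Big)^{1+h/2}\le\Big(\frac{2C_0^2\psi}\tau\Big)^{1+h/2}.$$

Since $1+h/2\ge5/4$,

$$\frac1n\sum_i\Phi_i(\rho)=2\int_0^\infty F(\tau)\,d\tau\le2\int_0^\infty\min\Big\{1,\Big(\frac{2C_0^2\psi}\tau\Big)^{5/4}\Big\}d\tau=20C_0^2\psi .$$

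Together with $\Phi_i(\rho)\le1$, this proves the upper bound.

**Hard histograms.** Put $p_0=0$. A *certificate* for client $i$ is a triple $(t,G,\gamma)$, with $t\in\mathbb R^k$, $i\in G\subseteq[n]$ and $\gamma\in(0,1]$, such that the numbers $g_j=\langle t,p_i-p_j\rangle$ satisfy

$$g_j=0\quad(j\in G),\qquad\gamma\le g_j\le1\quad(j\in\{0,\dots,n\}\setminus G). \tag{7}$$

**Lemma 4 (Spherical Populations).** *Let $k\ge3$, $\varepsilon\in(0,1]$ and $m\ge8k^{3/2}/\varepsilon$. There are histograms for which every client has a certificate with*

$$\|t\|=k/3,\qquad\gamma=\varepsilon/12,\qquad|G|\le1+n\varepsilon^h/2 .$$

*Proof.* Consider the unit sphere of $\mathbf 1^\perp\subset\mathbb R^k$, which has dimension $2h$. A cap $\{\omega:\langle\omega,\omega'\rangle>1-\varepsilon/2\}$ has base radius at most $\sqrt\varepsilon$ and lies in the half-ball on the same base. Surface area is monotone under inclusion of convex bodies, so the cap has normalized measure at most $\varepsilon^h/2$.

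Take a maximal set $\omega_1,\dots,\omega_N$ on this sphere with pairwise inner products at most $1-\varepsilon/2$. Its caps cover the sphere, so $N\ge2\varepsilon^{-h}$.

Round each probability vector $(\mathbf 1+\omega_l)/k$ to a histogram $(\mathbf 1+\tilde\omega_l)/k$, moving every coordinate by at most $1/m$. Then $\|\tilde\omega_l-\omega_l\|\le k^{3/2}/m\le\varepsilon/8$. Divide the clients as evenly as possible among these $N$ histograms.

For a client $i$ of type $l$, let $G$ be its group and put $t=k\omega_l/3$. For a client $j$ of type $l'\ne l$,

$$3g_j=\langle\omega_l,\tilde\omega_l-\tilde\omega_{l'}\rangle\in[\varepsilon/4,\ 9/4].$$

Also $3g_0=\langle\omega_l,\tilde\omega_l\rangle\in[7/8,9/8]$ and $|G|\le\lceil n/N\rceil$. ∎

**Lower bound.** Apply Lemma 4 with $\varepsilon=(n\rho)^{-2/(k+2)}$. Then $\rho\varepsilon^2=\psi$ and $n\varepsilon^h=1/\psi$. By (7), $|\langle t,x\rangle|\le1$ on $K-K$. Thus, for $w\in\Delta$,

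$$\gamma\big(1-\sqrt{|G|}\,\|w\|\big)\le\sum_jw_jg_j\le\|p_i-p(w)\|_K .$$

The Cauchy–Schwarz inequality now gives

$$\Phi_i(\rho)\ge\Big(\frac1{\rho\gamma^2}+|G|\Big)^{-1}\ge\Big(\frac{144.5}\psi+1\Big)^{-1}\ge\frac{\min\{1,\psi\}}{146}. \qquad∎$$

### 7.4. Proof of Theorem 3

**Lemma 5 (Certificate Bound).** *Suppose Assumption 3 holds and client $i$ has a certificate $(t,G,\gamma)$. Put*

$$\Lambda=\frac{\gamma^2}{v\|t\|^2/\lambda^2+1+\gamma^2(|G|-1)} .$$

*Every schedule has $r_i\ge\Lambda$. If $Q_y=N(\nu_y,\sigma^2I/D)$ and $D\ge2k+C\ln(2n)/\Lambda$, then*

$$\mathbb E\min_{a\in\mathcal A_i}\|z(a)-\mu_i\|^2\ge v\Lambda/100 .$$

*Proof.* Rescale the data so that $v=1$. Choose $U_1\in\operatorname{range}V$ with $V^\top U_1=t$ and $\|U_1\|\le\|t\|/\lambda$. Set $c_i=1$, set $c_j=\gamma$ for $j\in G\setminus\{i\}$, and set $c_j=0$ for all other $j\in\{0,\dots,n\}$. Then

$$\|U_1\|^2+\|c\|^2\le\gamma^2/\Lambda. \tag{8}$$

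Let $a=e_i+w-w'\in\mathcal A_i$. Extend $a,w,w'$ by a coordinate $0$ so that each sums to one. The identity $a=e_i+w-w'$ is preserved. By (7), all $g_j+c_j$ lie in $[\gamma,1]$, and $g_i+c_i=1$. Therefore

$$\sum_{j=0}^na_j(g_j+c_j)\ge1+\gamma-1=\gamma. \tag{9}$$

The left side equals $\langle U_1,V(p_i-p(a))\rangle+\sum_{j\ge1}a_jc_j$. By Cauchy–Schwarz, (8) and equality in (4), it is at most $\gamma\sqrt{r_i/\Lambda}$. This proves the first claim.

For the second, we construct one test vector that works for all $a$. The errors $\xi_j=\bar z_j-\mu_j$ are independent $N(0,I/D)$ vectors. Let $\xi'_j$ be their projections onto $(\operatorname{range}V)^\perp$, which has dimension $D'=D-k\ge D/2$. Put

$$U_2=\frac D{D'}\sum_{l\in G}c_l\xi'_l,\qquad U=U_2-U_1 .$$

With $\bar z_0=\xi_0=0$, we have for $0\le j\le n$

$$\langle U,\bar z_j-\mu_i\rangle=g_j+\langle U_2,\xi_j\rangle-\langle U_1,\xi_j\rangle .$$

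For $j\ge1$, the variable $\langle U_1,\xi_j\rangle$ is centered Gaussian with variance $\|U_1\|^2/D$. The variable $\langle U_2,\xi_j\rangle$ has mean $c_j$. It is an average of $D'$ independent products of two centered Gaussians with variances $\|c\|^2$ and $1$, and each product has sub-exponential norm at most $C\|c\|$.

By (8), $\Lambda\le1$, and the Gaussian and Bernstein tail bounds, each of these two variables deviates from its mean by more than $\gamma/12$ with probability at most $2e^{-D\Lambda/C}$. A union bound shows that, with probability at least $0.9$,

$$|\langle U,\bar z_j-\mu_i\rangle-(g_j+c_j)|\le\gamma/6\qquad(0\le j\le n).$$

Moreover, $\mathbb E\|U_2\|^2\le2\|c\|^2$ and $U_1\perp U_2$. Markov's inequality gives $\|U\|^2\le20\gamma^2/\Lambda$ with probability at least $0.9$.

Suppose both events occur. Since $\sum_{j=0}^n|a_j|\le3$, inequality (9) yields $\langle U,z(a)-\mu_i\rangle\ge\gamma/2$ for every $a\in\mathcal A_i$. Hence $\min_a\|z(a)-\mu_i\|^2\ge\Lambda/80$ with probability at least $0.8$. ∎

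To prove Theorem 3, take the histograms of Lemma 4 with $\varepsilon=n^{-2/(k+2)}$. Then $v\|t\|^2/\lambda^2\le1/9$ and $\gamma^2(|G|-1)\le n\varepsilon^{h+2}/288=1/288$. Hence $\Lambda\ge\varepsilon^2/161$. Both parts follow from Lemma 5, because Lemma 1 holds for every full-batch run, however its operations were chosen. ∎

### 7.5. Proof of Proposition 1

For $S\subseteq[k]$, write $p_j(S)=\sum_{y\in S}p_{jy}$ and put $\gamma=p_i(S)-\max_{j\ne i}p_j(S)$. If $\gamma>0$, then $(\mathbf 1_S,\{i\},\gamma)$ is a certificate. Lemma 5 gives

$$r_i\ge\max\{\gamma,0\}^2/(1+kv/\lambda^2).$$

By Jensen's inequality, it suffices to choose $S$ with $\mathbb E\gamma\ge\Gamma$. We choose $S$ from client $i$'s draw alone, so it is independent of the other histograms. Recall that the expected maximum of at most $n$ centered sub-Gaussian variables with variance proxy $\varsigma^2$ is at most $\sqrt{2\varsigma^2\ln n}$.

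(a) Let $S$ be the support of $p_i$, so $p_i(S)=1$. For $j\ne i$, $p_j(S)$ is the mean of $B$ draws without replacement from a zero–one population with mean $B/k$. It is sub-Gaussian with variance proxy $1/(4B)$ [13]. Hence $\mathbb E\gamma\ge\Gamma$.

(b) Work first with the unrounded vectors. Pair up the classes, and let $S$ contain the class with the larger $p_{iy}$ from each pair. Within a pair, the relative share $X$ of the first class is $\mathrm{Beta}(\alpha,\alpha)$ and is independent of the pair's total mass. Since $|X-\frac12|\le\frac12$,

$$\mathbb E\,p_i(S)=\tfrac12+\mathbb E\big|X-\tfrac12\big|\ge\tfrac12+2\operatorname{Var}X=\tfrac12+\frac1{4\alpha+2}.$$

For $j\ne i$, $p_j(S)$ is $\mathrm{Beta}(\alpha k/2,\alpha k/2)$. It has mean $1/2$ and is sub-Gaussian with variance proxy $1/(4(\alpha k+1))$ [14]. Finally, $|S|=k/2$, so rounding changes $\gamma$ by at most $k/m$. Hence $\mathbb E\gamma\ge\Gamma$. ∎
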